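\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\title{A Minimax Criterion for Asymptotic Equivalence of Gaussian-Design Regression and the Sequence Model in Convex and Thresholded Parameter Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regularization methods are commonly designed and compared in the Gaussian sequence model and then used in regression. We ask on which parameter spaces this transfer is valid for all bounded losses at once, in the sense of Le Cam. We consider linear regression with standard Gaussian covariates and errors, and let $M_n$ be the minimax squared-error risk in the sequence model. For every sequence of convex parameter spaces, in any dimension, the two experiments are asymptotically equivalent if and only if $M_n=o(n^{-1/2})$, and regression can reproduce the sequence model if and only if $M_n=o(n^{-1/3})$. Under an entropy condition, and up to a constant factor in the sample size, the second criterion holds for arbitrary spaces. The first does not. We also find a phase transition for vectors with at most $s\ge2$ nonzero entries, each of magnitude at least $\tau$, when $p/s\to\infty$ and $s\log(p/s)=o(n)$. If $\tau$ is below $\sqrt{2\log(p/s)/n}$ by a fixed factor, equivalence holds exactly when $s\log(p/s)=o(n^{1/2})$. If $\tau$ is above this level by a fixed factor, it holds exactly when $s=o(n^{1/2})$.
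\end{abstract}

\textit{Running title}: A Minimax Criterion for Asymptotic Equivalence

\section{Introduction}\label{Sec1}

Much of what is understood about regularization comes from orthogonal designs. There the Lasso and concave methods reduce to thresholding rules, whose risks can be compared directly (Antoniadis and Fan, 2001; Fan and Li, 2001). Fan and Lv (2013) carried such comparisons to high-dimensional regression. They introduced a thresholded parameter space, in which nonzero coefficients are bounded away from zero. On it they proved that a wide class of penalties share the same oracle inequalities, and they observed that the resulting risk bounds agree with those for orthogonal designs.

For Gaussian designs, similar agreement has been established one problem at a time. Javanmard and Montanari (2018) approximated the debiased Lasso by a Gaussian vector in the $L_\infty$-norm. Ndaoud and Tsybakov (2020) reduced support recovery to a conditional normal means problem by sample splitting. Guo, Ghosh, Weng and Maleki (2024) showed that the sparse minimax risk has the same leading constant as in the sequence model. These results raise a question that concerns all methods and losses together: on which parameter spaces do regression and the sequence model carry the same information?

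The theory of Le Cam (1986) makes this question precise. Asymptotic equivalence to Gaussian white noise is known for nonparametric regression (Brown and Low, 1996; Brown, Cai, Low and Zhang, 2002; Rei\ss, 2008), density estimation (Nussbaum, 1996), and functional linear regression (Meister, 2011). These theorems concern particular smoothness classes. Their proofs often use a preliminary estimator converging faster than $n^{-1/4}$, which in one dimension corresponds to smoothness above $1/2$. Negative results, such as those of Brown and Zhang (1998) and Ray and Schmidt-Hieber (2018), rest on decision problems built for the class at hand. Swensen (1980) studied deficiencies between linear normal experiments with unrestricted coefficients. We know of no earlier theorem showing that an estimation rate is necessary for equivalence on a general parameter space.

We prove such a theorem for linear regression with Gaussian design and Gaussian errors of known variance. On any convex parameter space, a single number, the minimax risk $M_n$, determines whether each experiment can asymptotically reproduce the other. They are equivalent when $M_n\ll n^{-1/2}$. Regression is strictly more informative when $n^{-1/2}\lesssim M_n\ll n^{-1/3}$. Neither reproduces the other when $M_n\gtrsim n^{-1/3}$. No symmetry, coordinate structure, or bound on the dimension is assumed. Our results for nonconvex spaces yield a phase transition in the thresholded parameter space, with a sharp constant for the threshold level.

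The sufficient conditions follow from the localization scheme of Nussbaum (1996). The main work lies in the converses, which must produce a separating decision problem from the sole fact that estimation is hard. We use the optimality conditions of rate-distortion theory (Berger, 1971; see also Lindsay, 1983) to split an arbitrary prior or posterior into sub-Gaussian pieces. This is in the spirit of the low-entropy decompositions of Eldan (2020) and El Alaoui and Montanari (2022). One converse then compares information densities, as in channel coding (Polyanskiy, Poor and Verd\'u, 2010). The other shows that the design matrix creates a posterior dependence between two parts of the signal that no randomization of the sequence model can imitate. It draws on the ideas of common information (Wyner, 1975) and of rectangle bounds in communication complexity (Chakrabarti and Regev, 2012).

Section \ref{Sec2} defines the experiments. Section \ref{Sec3} states the results for general, convex, and thresholded parameter spaces, and Section \ref{Sec4} gives examples. Section \ref{Sec5} discusses limitations. The proofs are in the Appendix.

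\section{Regression and sequence experiments in general parameter space}\label{Sec2}

Let $\Theta\subset\mathbb R^p$ be nonempty, where $p$ and $\Theta$ may depend on $n$ in any way. In the regression experiment $\cR_n$ we observe $(X,y)$ with
\[
y=X\beta+\varepsilon,\qquad \beta\in\Theta,
\]
where the entries of the $n\times p$ matrix $X$ and of $\varepsilon$ are independent $N(0,1)$. In the sequence experiment $\cG_m$, defined for real $m>0$, we observe
\[
z=\beta+m^{-1/2}\xi,\qquad \xi\sim N(0,I_p).
\]
A known nonsingular design covariance $\Sigma_0$ and a known error variance $\sigma_0^2$ are covered by replacing $\Theta$ with $\sigma_0^{-1}\Sigma_0^{1/2}\Theta$. We write $\|\cdot\|$ for the Euclidean norm and
\[
M_m(\Theta)=\inf_{\widehat\beta}\sup_{\beta\in\Theta}E\|\widehat\beta(z)-\beta\|^2
\]
for the minimax risk in $\cG_m$.

\begin{definition}[Deficiency]
For experiments $\mathcal E=(P_\beta)_{\beta\in\Theta}$ and $\mathcal F=(Q_\beta)_{\beta\in\Theta}$, let
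\[
\delta(\mathcal E,\mathcal F)=\inf_{\mathcal K}\sup_{\beta\in\Theta}\|\mathcal KP_\beta-Q_\beta\|_{\rm TV},
\]
where $\mathcal K$ ranges over Markov kernels. The Le Cam distance is $\Delta(\mathcal E,\mathcal F)=\max\{\delta(\mathcal E,\mathcal F),\delta(\mathcal F,\mathcal E)\}$.
\end{definition}

If $\delta(\cR_n,\cG_n)\to0$, every thresholding rule has a randomized counterpart in regression with asymptotically the same distribution, uniformly over $\Theta$. If $\delta(\cG_n,\cR_n)\to0$, every regression method, with any penalty and any tuning, has such a counterpart in the sequence model. If both hold, the experiments are asymptotically equivalent, and their minimax risks differ by $o(1)$ for every loss with values in $[0,1]$.

Our leading nonconvex example is the thresholded parameter space of Fan and Lv (2013), which we index by the largest model size:
\begin{equation}\label{eq:B}
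\mathcal B_{s,\tau}=\{\beta\in\mathbb R^p:\ \|\beta\|_0\le s,\ \text{and } |\beta_j|\ge\tau\text{ whenever }\beta_j\ne0\}.
\end{equation}

\section{Asymptotic equivalence of experiments}\label{Sec3}

\subsection{Technical conditions}

The local entropy $H(\rho;\Theta)$ is the logarithm of the largest number of points of $\Theta$ that lie in one closed ball of radius $\rho$ and are pairwise more than $\rho/2$ apart. Each result below states which of the following conditions it uses.

\begin{condition}[Sublinear entropy]\label{C1}
For each fixed $\eta>0$, $\sup_{\rho\ge\eta}H(\rho;\Theta)=o(n)$.
\end{condition}

\begin{condition}[Star shape]\label{C2}
For some choice of origin, $t\Theta\subset\Theta$ for all $t\in[0,1]$.
\end{condition}

\begin{condition}[Bounded concavity]\label{C3}
For the same origin, $\Theta+\Theta\subset c_1\Theta$ with a constant $c_1>0$ not depending on $n$.
\end{condition}

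Condition \ref{C1} serves only to provide a consistent initial estimator in regression. It holds for every set of $s$-sparse vectors when $s\log(ep/s)=o(n)$, and it follows from Condition \ref{C2} when $M_n(\Theta)\to0$; see Appendix \ref{SecA}. Every convex set satisfies Conditions \ref{C2} and \ref{C3} with $c_1=2$. So does every $L_q$-ball with fixed $q\in(0,1)$, with $c_1=2^{1/q}$.

\subsection{Deficiencies in general parameter space}

\begin{theorem}[General parameter spaces]\label{T1}
There is a universal constant $C_*$ such that the following hold for every sequence of parameter spaces $\Theta$.
\begin{itemize}
\item[\emph{(a)}] \emph{(Sufficiency)}. Assume Condition \ref{C1} and fix $\epsilon\in(0,1)$. If $M_{(1-\epsilon)n}(\Theta)=o(n^{-1/3})$, then $\delta(\cR_n,\cG_n)\to0$. If $M_{(1-\epsilon)n}(\Theta)=o(n^{-1/2})$, then $\Delta(\cR_n,\cG_n)\to0$.
\item[\emph{(b)}] \emph{(Necessity for one direction)}. If $\delta(\cR_n,\cG_n)\to0$, then $M_{C_*n}(\Theta)=o(n^{-1/3})$.
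\item[\emph{(c)}] \emph{(Necessity for equivalence)}. If $\Delta(\cR_n,\cG_n)\to0$, then $M_{C_*n}(\Gamma)=o(n^{-1/2})$ for every sequence of nonempty sets $\Gamma$ with $\Gamma+\Gamma\subset\Theta$.
\end{itemize}
\end{theorem}

Parts (b) and (c) use none of the three conditions. To see where the exponents come from, suppose that $\beta$ has been located to within distance $\rho$. The unresolved signal acts as extra noise in regression, which costs about $n\rho^4$ units of information. The log-likelihood fluctuates on the scale $n^{1/2}\rho$, so this loss is visible once $\rho\gtrsim n^{-1/6}$. On the other hand, given $y$, the rows of $X$ have slightly reduced variance in the direction of the unresolved signal. This effect has signal-to-noise ratio $n^{1/2}\rho^2$, so it must be imitated once $\rho\gtrsim n^{-1/4}$.

Part (c) says that such imitation is impossible when the signal can be a sum of two independent parts. Some structure of this kind is needed: $\Gamma$ cannot be replaced by $\Theta$ in the conclusion.

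\begin{proposition}[Equivalence without fast estimation]\label{P1}
Let $\Theta=\{\tau e_1,\dots,\tau e_p\}$, where the $e_j$ are the coordinate vectors, $\tau=n^{-1/5}$, and $n^{-3/5}\log p\to\infty$. Then $\Delta(\cR_n,\cG_n)\to0$, although $M_{Cn}(\Theta)\ge n^{-2/5}/32$ for every constant $C$ and all large $n$.
\end{proposition}

\subsection{Exact criteria in convex parameter space}

For star-shaped spaces a constant factor in the sample size does not affect the order of the minimax risk, and the gap in Theorem \ref{T1} closes.

\begin{theorem}[Exact criteria]\label{T2}\hfill
\begin{itemize}
\item[\emph{(a)}] Under Condition \ref{C2}, $\delta(\cR_n,\cG_n)\to0$ if and only if $M_n(\Theta)=o(n^{-1/3})$.
\item[\emph{(b)}] Under Conditions \ref{C2} and \ref{C3},
\[
\Delta(\cR_n,\cG_n)\to0\iff\delta(\cG_n,\cR_n)\to0\iff M_n(\Theta)=o(n^{-1/2}).
\]
\end{itemize}
In particular, both statements hold for every sequence of convex parameter spaces.
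\end{theorem}

Thus a question about all decision problems is settled by one of them, and any known minimax rate over a convex set gives a necessary and sufficient condition for equivalence.

\subsection{Phase transition in thresholded parameter space}

For $\tau>0$ the space (\ref{eq:B}) is not star-shaped. Its minimax risk drops abruptly near
\[
\tau_*=\sqrt{2\log(p/s)/n},
\]
as shown by Ndaoud (2019). The lemmas behind Theorem \ref{T1} are precise enough to locate the transition of the deficiencies at the same point.

\begin{theorem}[Phase transition]\label{T3}
Let $\Theta=\mathcal B_{s,\tau}$ with $\tau\ge0$, $s\ge2$, $p/s\to\infty$, and $s\log(p/s)=o(n)$. Assume that one of the following two cases holds, and define
\[
d_n=\begin{cases}s\log(p/s)&\text{if }\limsup\tau/\tau_*<1,\\ s&\text{if }\liminf\tau/\tau_*>1.\end{cases}
\]
Then $\Delta(\cR_n,\cG_n)\to0$ if and only if $d_n=o(n^{1/2})$, and $\delta(\cR_n,\cG_n)\to0$ if and only if $d_n=o(n^{2/3})$.
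\end{theorem}

Fan and Lv (2013) take $\tau\gg\sqrt{(\log p)/n}$, which falls in the second case. Theorem \ref{T3} shows what this restriction achieves. Let $s\ge2$ be fixed and $\log p=n^a$ with $a\in(0,1)$. Above $\tau_*$, regression is equivalent to the sequence model for every such $a$. Below $\tau_*$, it is equivalent only for $a<1/2$.

\section{Examples}\label{Sec4}

\textit{Unrestricted coefficients.} For $\Theta=\mathbb R^p$ we have $M_n=p/n$. Equivalence holds if and only if $p=o(n^{1/2})$, and $\delta(\cR_n,\cG_n)\to0$ if and only if $p=o(n^{2/3})$.

\textit{Lasso and bridge constraints.} Let $\Theta$ be the unit $L_q$-ball with fixed $q\in(0,1]$, and let $\log n\le\log p\le n$. Then $M_n\asymp\{(\log p)/n\}^{1-q/2}$ (Donoho and Johnstone, 1994). By Theorem \ref{T2}, equivalence holds if and only if $\log p=o(n^{(1-q)/(2-q)})$. For $p\ge n$ growing polynomially, it therefore holds for every $q<1$ and fails for $q=1$.

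\textit{Low-rank matrices.} Let $\Theta$ consist of the $d\times d$ matrices of rank at most $r$, where $2\le r\le d$. Then $M_n\asymp rd/n$ (Cand\`es and Plan, 2011). This space is star-shaped and contains $\Gamma+\Gamma$, where $\Gamma$ is the set of matrices of rank at most $\lfloor r/2\rfloor$. By Theorem \ref{T1}, Gaussian matrix sensing is equivalent to matrix denoising if and only if $rd=o(n^{1/2})$.

\section{Discussions}\label{Sec5}

The rate $n^{-1/4}$ has long appeared as a convenient assumption in equivalence proofs. For Gaussian-design regression on convex spaces it is necessary as well as sufficient, and $n^{-1/6}$ plays the same role for the one-sided comparison. A threshold above $\tau_*$ enlarges the range of equivalence because it removes the logarithmic factor from the minimax risk.

Several questions remain. We do not characterize equivalence on all nonconvex spaces, and Proposition \ref{P1} shows that the minimax risk alone cannot do so. Theorem \ref{T3} excludes the window $\tau/\tau_*\to1$. Our lower bounds show that a deficiency stays away from zero but do not give its limit, and our kernels need not be computable in polynomial time. Finally, the proofs use the Gaussian law of the design and of the errors. They do not cover the deterministic designs and generalized linear models treated by Fan and Lv (2013).

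\appendix

\section{Technical details on Condition \ref{C1}}\label{SecA}

Throughout, $c$ and $C$ are positive constants that may change between lines, and $I(\cdot\,;\cdot)$ is mutual information. We use the bound $I(u;u+\xi)\le E\|u\|^2/2$ for an independent standard Gaussian vector $\xi$.

Let $\beta$ be uniform on a configuration attaining $H=H(\rho;\Theta)>0$. By Fano's inequality, every random vector $\widehat\beta$ satisfies
\begin{equation}\label{eq:fano}
E\|\widehat\beta-\beta\|^2\ge\frac{\rho^2}{16}\Big\{1-\frac{I(\beta;\widehat\beta)+\log2}{H}\Big\}.
\end{equation}
In $\cG_m$ the information is at most $m\rho^2/2$. Hence
\begin{equation}\label{eq:fano2}
H(\rho;\Theta)\le m\rho^2+2\log2\quad\text{whenever }\rho^2>32M_m(\Theta).
\end{equation}
Under Condition \ref{C2}, shrinking a configuration toward the origin shows that $H(\rho;\Theta)$ is nonincreasing in $\rho$. Then $M_n(\Theta)\to0$ and (\ref{eq:fano2}) give Condition \ref{C1}. For sets of $s$-sparse vectors, comparing volumes on each support gives $H(\rho;\Theta)\le s\log(5ep/s)$.

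The next lemma is a standard consequence of local entropy bounds (Le Cam, 1973; Birg\'e, 1983).

\begin{lemma}\label{L1}
\emph{(a)} If $mr^2\ge1$ and $H(\rho;\Theta)\le m\rho^2/200$ for all $\rho>r$, then $M_m(\Theta)\le Cr^2$ with $C$ universal.

\emph{(b)} Under Condition \ref{C1}, if $N\ge cn$, there is an estimator in $\cR_N$ whose error is $o_P(1)$ uniformly over $\Theta$.
\end{lemma}

\noindent\textit{Proof.} Let $\mathcal N\subset\Theta$ be a maximal set with pairwise distances greater than $r$. The part of $\Theta$ in a ball of radius $\rho$ is covered by $e^{H(\rho;\Theta)}$ balls of radius $\rho/2$. By iteration, at most $\exp\{\sum_{j=1}^kH(2^jr;\Theta)\}$ points of $\mathcal N$ lie within $2^kr$ of $\beta$. Some $\beta_*\in\mathcal N$ lies within $r$ of $\beta$.

For (a), let $\widehat\beta$ be a point of $\mathcal N$ nearest to $z$. A point at distance $d>4r$ from $\beta$ is at least as near to $z$ as $\beta_*$ with probability at most $\exp\{-m(d-r)^2/8\}\le\exp(-9md^2/128)$. For $k\ge3$, the union bound gives
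\[
P(2^{k-1}r<\|\widehat\beta-\beta\|\le2^kr)\le\exp\{4^kmr^2(1/150-9/512)\}\le\exp(-4^k/100).
\]
Summing over $k$ proves (a).

For (b), fix $r>0$ and return the first $\beta'\in\mathcal N$, in some enumeration, with $\|y-X\beta'\|^2\le(1+2r^2)N$, or zero if there is none. At distance $d$ from $\beta$, this sum of squares has law $(1+d^2)\chi_N^2$. So $\beta_*$ qualifies with probability tending to one. Since $P(\chi^2_N\le uN)\le(ue^{1-u})^{N/2}$ for $u<1$, a point with $d>2^{k-1}r$, $k\ge2$, qualifies with probability at most $e^{-c_rkN}$, where $c_r>0$ depends only on $r$. The error therefore exceeds $2r$ with probability at most $o(1)+\sum_{k\ge2}e^{k\{o(n)-c_rN\}}=o(1)$. Now let $r\to0$ slowly enough. \qed

\section{Proofs of main results}\label{SecB}

For a known vector $b$, the maps $y\mapsto y-Xb$ and $z\mapsto z-b$ shift the parameter in both experiments. Thus deficiencies are unchanged by translating $\Theta$. They cannot increase when $\Theta$ is replaced by a subset. Distances between laws are in total variation. Lemmas \ref{L4} and \ref{L5} apply equally along subsequences.

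\subsection{Lemma \ref{L2} and its proof}

Consider $\cR_N$ and write $r=\|\beta\|$ and $\Sigma=I_p-\beta\beta^T/(1+r^2)$. Given $y$, the rows of $X$ are independent $N\{y_i\beta/(1+r^2),\Sigma\}$. Multiply $X$ on the left by an orthogonal matrix that depends only on $y$ and has first row $y^T/\|y\|$. Let $U^T$ be the first row of the product and $W$ the remaining $N-1$ rows. Then $(X,y)$ and $(y,U,W)$ determine each other, and
\begin{equation}\label{eq:U}
U=\frac{X^Ty}{\|y\|}=\frac{\chi\,\beta}{\sqrt{1+r^2}}+\Sigma^{1/2}\xi,\qquad\chi^2=\frac{\|y\|^2}{1+r^2}\sim\chi_N^2.
\end{equation}
Here $y$, $\xi$, and $W$ are independent, $\xi$ is standard Gaussian, and the rows of $W$ are independent $N(0,\Sigma)$.

Let $\ell(W)$ be the log-density of $W$ with respect to a standard Gaussian matrix. Its mean is $\frac{N-1}2\{\log(1+r^2)-r^2/(1+r^2)\}\le Nr^4/4$. Since $Ee^{-\ell(W)}=1$,
\begin{equation}\label{eq:ell}
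E\,\ell(W)_+\le1+Nr^4/4.
\end{equation}

\begin{lemma}\label{L2}
Let $r\le1$.
\begin{itemize}
\item[\emph{(a)}] Replacing $U$ by an independent $N(\sqrt N\beta,I_p)$ vector changes the law of $(y,U,W)$ by at most $C(\sqrt Nr^3+r)$.
\item[\emph{(b)}] If $y$ and $W$ are also replaced by standard Gaussian arrays, the total change is at most $C(\sqrt Nr^2+r)$.
\item[\emph{(c)}] Fix $\epsilon\in(0,1)$, let $m=(1-\epsilon)N$, and let $\xi'$ be an independent standard Gaussian vector. The distance between the law of $N^{-1}X^Ty+(m^{-1}-N^{-2}\|y\|^2)_+^{1/2}\xi'$ and $N(\beta,m^{-1}I_p)$ tends to zero as $N\to\infty$ and $r\to0$.
\end{itemize}
\end{lemma}

\noindent\textit{Proof.} Given $y$, the mean of $U$ differs from $\sqrt N\beta$ by at most $|\chi-\sqrt N|r+\sqrt Nr^3$, and its covariance differs from $I_p$ by a rank-one matrix of norm at most $\min(r^2,1/2)$. Since $E(\chi-\sqrt N)^2\le2$, (a) follows. The Kullback--Leibler divergences of $y$ and $W$ from standard Gaussian arrays are each at most $Nr^4/4$, so Pinsker's inequality gives (b).

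For (c), the event $\|y\|^2\le N^2/m$ has probability tending to one. Given such a $y$, the vector is Gaussian with mean $\chi^2\beta/N$ and covariance $m^{-1}\{I_p-t\beta\beta^T/(1+r^2)\}$ for some $t\in[0,1]$. The distance is at most $C(\sqrt m\,|\chi^2/N-1|\,r+r^2)$, whose mean is at most $Cr$. \qed

\subsection{Lemma \ref{L3} and its proof}

Call a random vector $u$ \emph{$V$-sub-Gaussian} if $Ee^{\ip vu}\le e^{V\|v\|^2/2}$ for all $v$. This forces $Eu=0$. For any random element $S$,
\begin{equation}\label{eq:DV}
E\|E(u\mid S)\|^2\le2V\,I(u;S).
\end{equation}
Indeed, by the Donsker--Varadhan inequality, $\ip v{E(u\mid S)}-V\|v\|^2/2$ is at most the divergence of the conditional law of $u$ from its marginal law. Take $v=E(u\mid S)/V$ and average.

\begin{lemma}\label{L3}
\emph{(a)} Let $\theta$ have a finitely supported law $\nu$, and let $V>0$. There is a jointly distributed vector $w$ in the convex hull of the support such that $\theta-w$ is $V$-sub-Gaussian given $w$, and $I(\theta;w)\le E\|\theta-E\theta\|^2/(2V)$.

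\emph{(b)} Let $\sigma^2\in(0,1]$, $n\rho^2\ge2$, and $H(\rho;\Gamma)\ge2n\rho^2/\sigma^2$. There are a fixed vector $b$ and a finitely supported random $\beta\in\Gamma$ such that $\sqrt n(\beta-b)$ is $\sigma^2$-sub-Gaussian, $\|\beta-b\|\le2\rho$, and $E\|\beta-b\|^2\ge\rho^2/32$.
\end{lemma}

\noindent\textit{Proof.} Let $\phi(\theta,x)=\exp\{-\|\theta-x\|^2/(2V)\}$ and $F_q(\theta)=\int\phi(\theta,x)q(dx)$. Choose a probability measure $q$ on the convex hull that maximizes $E\log F_q(\theta)$; it exists by compactness. Differentiating toward a point mass at $x$ gives
\[
\Psi(x):=\sum\nolimits_\theta\nu(\theta)\phi(\theta,x)/F_q(\theta)\le1
\]
on the hull. The same holds for all $x$, because projecting $x$ onto the hull does not decrease any $\phi(\theta,x)$. Since $\int\Psi\,dq=1$, we have $\Psi=1$ almost everywhere under $q$.

Given $\theta$, draw $w$ from $\phi(\theta,w)q(dw)/F_q(\theta)$. Then $w$ has law $q$, and $\theta$ has conditional law $\nu(\theta)\phi(\theta,w)/F_q(\theta)$. As
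\[
\phi(\theta,w+Vv)=\phi(\theta,w)\exp\{\ip v{\theta-w}-V\|v\|^2/2\},
\]
the inequality $\Psi(w+Vv)\le1$ is the required sub-Gaussian bound. Also,
\[
I(\theta;w)=E\log\{\phi(\theta,w)/F_q(\theta)\}\le-E\log F_q(\theta)\le-E\log\phi(\theta,E\theta),
\]
where the last step compares $q$ with the point mass at $E\theta$. This proves (a).

For (b), apply (a) with $V=\sigma^2/n$ to the uniform law on a configuration attaining $H=H(\rho;\Gamma)$. Both the information and $\log 2$ are at most $H/4$. By (\ref{eq:fano}), $E\|\theta-w\|^2\ge\rho^2/32$. Choose a value $b$ of $w$ at which this inequality and the sub-Gaussian bound hold conditionally, and let $\beta$ have the corresponding conditional law. \qed

\subsection{Lemma \ref{L4} and its proof}

\begin{lemma}\label{L4}
For each $a\in(0,1]$ there is $\kappa(a)>0$ with the following property. Suppose that $\liminf n^{1/6}\rho>0$ and that, for some fixed vector $b$, a finitely supported prior $\pi$ on $\Theta$ satisfies
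\[
\|\beta-b\|\le\rho,\qquad E\|\beta-b\|^2\ge a\rho^2,\qquad E\|E(\beta-b\mid z)\|^2\le\kappa(a)\rho^2,
\]
where $z$ is the observation in $\cG_n$. Then $\liminf\delta(\cR_n,\cG_n)>0$.
\end{lemma}

\noindent\textit{Proof.} Take $b=0$, and let constants depend on $a$ and on the lower bound for $n^{1/6}\rho$. Put $r=\|\beta\|$, $v=1+Er^2$, and $h=n\rho^2\min(\rho^2,1)$. Then $h\to\infty$, $\sqrt n\rho=O(h)$, and $\sqrt n\rho^2=o(h)$.

\medskip\noindent\textbf{Two information densities:} Rescale the observation in $\cG_n$ as $Z=\sqrt n\beta+\xi$, with posterior $\nu_Z$. Define
\[
\Lambda(x)=\sum\nolimits_{\beta'}\pi(\beta')e^{\sqrt n\ip x{\beta'}-n\|\beta'\|^2/2},\qquad
i(\beta,x)=\log\frac{\nu_x(\beta)}{\pi(\beta)}=\sqrt n\ip x\beta-\frac{nr^2}2-\log\Lambda(x).
\]
Let $P_0$ be the law under which $X$ is standard Gaussian and independent of $y\sim N(0,vI_n)$. Under $P_0$ the vector $U$ is standard Gaussian, so $\Lambda(U)\,dP_0$ is a probability measure. The log-density of the regression law with respect to it is
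\[
j=\frac n2\log v+\frac{\|y\|^2}{2v}-\frac{\|\varepsilon\|^2}2-\log\Lambda(U).
\]
Couple $Z$ with $(X,y)$ by using the vector $\xi$ of (\ref{eq:U}). Then $i(\beta,Z)-j=A+\log\Lambda(U)-\log\Lambda(Z)$, where
\[
A=\sqrt n\ip\xi\beta+\frac{nr^2}2-\frac n2\log v-\frac{\|y\|^2}{2v}+\frac{\|\varepsilon\|^2}2.
\]

\medskip\noindent\textbf{The gap between them:} We have
\[
E(A\mid\beta)=\frac n2\{(1+r^2)(1-v^{-1})-\log v\},
\]
which is $O(h)$ uniformly in $\beta$. Its prior mean is $\frac n2(v-1-\log v)\ge c_ah$, where $c_a>0$ depends only on $a$. Write $y_i=\varepsilon_i+r\zeta_i$ with $\zeta_i$ standard Gaussian. Then $y_i^2/v-\varepsilon_i^2$ is a quadratic form in $(\varepsilon_i,\zeta_i)$ with coefficients $v^{-1}-1$, $2r/v$, and $r^2/v$, all of order $O(\rho)$. Hence $\mathrm{var}(A\mid\beta)\le Cn\rho^2$ and $EA^2\le Ch^2$.

By (\ref{eq:U}), $(E\|U-Z\|^2)^{1/2}\le\sqrt n\rho\min(\rho^2,1)+C\rho$, which is at most $2h/(\sqrt n\rho)$ for large $n$. The function $\log\Lambda$ is convex, with gradient $\sqrt nE(\beta\mid Z=x)$ of norm at most $\sqrt n\rho$. So $\log\Lambda(U)-\log\Lambda(Z)$ has second moment at most $4h^2$. By convexity and the Cauchy--Schwarz inequality, its mean is at least $-2\sqrt{\kappa(a)}\,h$. Choose $\kappa(a)=c_a^2/16$.

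Let $\bar\imath(\beta)=E\{i(\beta,Z)\mid\beta\}$. Since $i(\beta,\cdot)$ is $2\sqrt n\rho$-Lipschitz, the Gaussian Poincar\'e inequality and the preceding bounds give
\begin{equation}\label{eq:gap}
E\{i(\beta,Z)-\bar\imath\}^2\le Ch^2,\qquad E(j-\bar\imath)^2\le Ch^2,\qquad E(j-\bar\imath)\le-c_ah/2.
\end{equation}

\medskip\noindent\textbf{A bounded loss:} Suppose that a kernel maps $(X,y)$ to $\widetilde Z$, whose law is within $\delta$ of that of $Z$ for every $\beta$. Put $\widetilde\imath=i(\beta,\widetilde Z)$. Since $e^{-j}$ changes the regression law to a probability measure free of $\beta$, and $\sum_\beta\nu_x(\beta)=1$, we have $Ee^{\widetilde\imath-j}=1$. Thus $E(\widetilde\imath-j)_+\le1$.

Let $f$ be truncation to $[-Th,Th]$, so that $|f(x)-x|\le x^2/(Th)$. By (\ref{eq:gap}),
\[
-Ch/T-2Th\delta\le Ef(\widetilde\imath-\bar\imath)\le Ef(j-\bar\imath)+1\le-c_ah/2+Ch/T+1.
\]
Taking a large constant $T$ and using $h\to\infty$ bounds $\delta$ away from zero. \qed

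\subsection{Lemma \ref{L5} and its proof}

\begin{lemma}\label{L5}
Fix $a\in(0,1)$. Let $\theta_1,\theta_2$ be independent, finitely supported, and $\sigma^2$-sub-Gaussian, with $\|\theta_i\|^2\le D$ and $E\|\theta_i\|^2\ge aD$. Suppose that $b+n^{-1/2}(\theta_1+\theta_2)\in\Theta$ for a fixed vector $b$. Assume either that $2\sigma^2\le1-a$, or that $\sigma^2\le1-a$ and the two supports span orthogonal subspaces. If $\liminf n^{-1/2}D>0$ and $D=o(n^{2/3})$, then $\liminf\delta(\cG_n,\cR_n)>0$.
\end{lemma}

\noindent\textit{Proof.} Take $b=0$, $\theta=\theta_1+\theta_2$, and $N=n-1$. Suppose that $\delta(\cG_n,\cR_n)\to0$ along a subsequence. Since $D^{3/2}/n\to0$, Lemma \ref{L2}(a) gives a kernel that maps $Z=\theta+\xi$ to a pair $(U,W)$ whose law is uniformly within $o(1)$ of the following target. In the target, $U\sim N(\theta,I_p)$, and independently $W$ has $N$ independent rows with law $N\{0,I_p-\theta\theta^T/(n+\|\theta\|^2)\}$. We construct a bounded statistic that separates the output from the target.

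\medskip\noindent\textbf{Decoupling:} In the orthogonal case, set $g=1$ and let $Z_i,U_i$ be the projections of $Z,U$ on the span of the support of $\theta_i$. Otherwise set $g=2$, introduce $S=\theta_1-\theta_2+\xi'$ with independent standard Gaussian $\xi'$, and put
\[
Z_{1}=\frac{Z+S}{\sqrt2},\quad Z_2=\frac{Z-S}{\sqrt2},\quad U_1=\frac{U+S}{\sqrt2},\quad U_2=\frac{U-S}{\sqrt2}.
\]
In both cases $Z_i=\sqrt g\,\theta_i+\xi_i$ with independent standard Gaussian noises, and $g\sigma^2\le1-a$.

Let $Q$ be the joint law when $(U,W)$ is produced by the kernel, and $P$ the joint law when it follows the target. Under $Q$, the triple $(U_1,U_2,W)$ is conditionally independent of $(\theta_1,\theta_2)$ given $(Z_1,Z_2)$. Under $P$, the pairs $(\theta_i,U_i)$ are independent and distributed as $(\theta_i,Z_i)$. The laws of $(\theta_1,\theta_2,U_1,U_2,W)$ under $P$ and $Q$ are within $o(1)$. Write $\nu_{i,x}$ for the posterior of $\theta_i$ given $Z_i=x$.

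\medskip\noindent\textbf{The kernel loses little information:} We claim that under $Q$,
\begin{equation}\label{eq:Y}
Y_i:=\log\nu_{i,Z_i}(\theta_i)-\log\nu_{i,U_i}(\theta_i)=o_Q(\sqrt D).
\end{equation}
Subtract $E\{\log\nu_{i,Z_i}(\theta_i)\mid\theta_i\}$ from each of the two terms and divide by $\sqrt D$. Call the results $L$ and $L'$. The function $x\mapsto\log\nu_{i,x}(\theta_i)$ is $2\sqrt{gD}$-Lipschitz, so $EL^2\le8$. The laws of $L$ and $L'$ are within $o(1)$, so both are tight.

Given $(Z_1,Z_2,U_1,U_2,W)$, the law of $\theta_i$ is $\nu_{i,Z_i}$. Hence $E_Qe^{-Y_i}=1$ and $E_Q(L'-L)_+\le D^{-1/2}$. It follows that
\[
E_Q|\arctan L-\arctan L'|\le E_Q(\arctan L-\arctan L')+2D^{-1/2}\to0.
\]
By tightness $L-L'\to0$ in probability, which is (\ref{eq:Y}).

\medskip\noindent\textbf{Sub-Gaussian residuals:} Apply Lemma \ref{L3}(a) to $\nu_{i,U_i}$ with $V=2/a$. The maximizing measure can be chosen measurably in $U_i$, since the objective is jointly continuous and the set of measures is compact. Under both $P$ and $Q$, draw $w_i$ from $(\theta_i,U_i)$ by the resulting kernel, independently for $i=1,2$. This preserves the distance between the two laws. Put $u_i=\theta_i-w_i$, so that $\|u_i\|^2\le4D$.

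Let $\mu_i$ be the law of $\theta_i$ given $(U_i,w_i)$ under $P$. Under $\mu_i$, the vector $u_i$ is $V$-sub-Gaussian. In particular $w_i=E_P(\theta_i\mid U_i,w_i)$. By (\ref{eq:DV}) and the chain rule,
\[
E_P\|w_i\|^2\le2\sigma^2\{I(\theta_i;U_i)+I(\theta_i;w_i\mid U_i)\}\le\sigma^2(g+V^{-1})E\|\theta_i\|^2\le(1-a/2)E\|\theta_i\|^2.
\]
Thus $E_P\|u_i\|^2=E\|\theta_i\|^2-E_P\|w_i\|^2\ge a^2D/2$, and therefore
\begin{equation}\label{eq:ui}
P(\|u_i\|^2\ge a^2D/4)\ge a^2/16.
\end{equation}

\medskip\noindent\textbf{The statistic under $P$:} Define
\[
T(u,v)=\frac{N\ip uv-\ip{Wu}{Wv}}{\sqrt N\,D}.
\]
Fix $u,v$ with squared norms at most $4D$, and let the rows of $W$ be independent centered Gaussian with a common covariance at most $I_p$. Then $T-ET$ is $N^{-1/2}$ times a sum of $N$ independent centered terms, each with variance at most $32$ and bounded third absolute moment. Lindeberg's replacement argument gives
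\begin{equation}\label{eq:clt}
|E\tanh T-E\tanh\{ET+(\mathrm{var}\,T)^{1/2}\zeta\}|\le CN^{-1/2},\qquad\zeta\sim N(0,1).
\end{equation}

Under $P$, given $(\theta_i,U_i,w_i)_{i=1,2}$, the mean of $T(u_1,u_2)$ is
\[
\frac{\sqrt N\,\ip{u_1}\theta\ip{u_2}\theta}{(n+\|\theta\|^2)D}.
\]
Now $\ip{u_1}\theta=\|u_1\|^2+\ip{u_1}{w_1+\theta_2}=\|u_1\|^2+O_P(\sqrt D)$, because $u_1$ is $V$-sub-Gaussian given $(U_1,w_1,\theta_2)$. The same holds for $u_2$. So the conditional mean equals
\[
\{1+o(1)\}\frac{\|u_1\|^2\|u_2\|^2}{\sqrt n\,D}+O_P(\sqrt{D/n}).
\]
The second term is $o_P(1)$. The first is nonnegative. By (\ref{eq:ui}), independence, and $D\ge c\sqrt n$, it exceeds a positive constant with probability bounded away from zero. Since $\tanh$ is odd and strictly increasing, (\ref{eq:clt}) yields
\begin{equation}\label{eq:P}
\liminf E_P\tanh T(u_1,u_2)>0.
\end{equation}

\medskip\noindent\textbf{Replicas under $Q$:} Let $\omega=(U_1,U_2,w_1,w_2,W)$. Under $Q$, given $(Z_1,Z_2,\omega)$, the vectors $\theta_1$ and $\theta_2$ are independent. Denote their conditional laws by $\widetilde\nu_1,\widetilde\nu_2$. If $k_i(\cdot)$ is the likelihood of $w_i$ as a function of $\theta_i$, then $\widetilde\nu_i\propto\nu_{i,Z_i}k_i$ and $\mu_i\propto\nu_{i,U_i}k_i$. Hence
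\[
\frac{\widetilde\nu_i(\theta_i)}{\mu_i(\theta_i)}=e^{Y_i}\,\frac{\sum_x\nu_{i,U_i}(x)k_i(x)}{\sum_x\nu_{i,Z_i}(x)k_i(x)},
\]
and the last fraction has $Q$-mean one. By (\ref{eq:Y}) and $D^2/n=o(\sqrt D)$, there is a deterministic sequence $K$ with
\[
K=o(\sqrt D),\qquad\frac{1+D^2/n}K\to0,\qquad Q\{\widetilde\nu_i(\theta_i)>e^K\mu_i(\theta_i)\}\to0\quad(i=1,2).
\]
Let $\nu_i'$ be $\widetilde\nu_i$ conditioned on the set $\{\widetilde\nu_i\le e^K\mu_i\}$ if that set has mass at least $1/2$, and let $\nu_i'=\mu_i$ otherwise. Then $\nu_i'\le2e^K\mu_i$ and $E_Q\|\nu_i'-\widetilde\nu_i\|_{\rm TV}\to0$.

Put $k=\lceil\sqrt D\rceil$. For each $i$, draw $k$ independent points from $\nu_i'$ and subtract $w_i$, obtaining $u_{i1},\dots,u_{ik}$. Let
\[
F=k^{-2}\sum\nolimits_{l,m=1}^k\tanh T(u_{1l},u_{2m}).
\]
The conditional independence of $\theta_1$ and $\theta_2$ gives $E_QF=E_Q\tanh T(u_1,u_2)+o(1)$.

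Fix $\eta>0$. Let $\psi(\omega)$ be the conditional probability that $F>\eta$ when the points are drawn from $\mu_1,\mu_2$ instead. Then
\[
Q(F>\eta)\le E_Q\min\{1,(2e^K)^{2k}\psi\}\le E_P\min\{1,(2e^K)^{2k}\psi\}+o(1).
\]
Let $P_0$ be obtained from $P$ by making $W$ standard Gaussian and independent of everything else. By (\ref{eq:ell}) and Markov's inequality, $P(dP/dP_0>e^K)\le(1+4D^2/n)/K\to0$. Since $kK=o(D)$,
\begin{equation}\label{eq:change}
Q(F>\eta)\le e^{o(D)}E_{P_0}\psi+o(1).
\end{equation}

\medskip\noindent\textbf{A large deviation bound:} We show that $E_{P_0}\psi\le e^{-cD}$ for large $n$, with $c>0$ depending on $\eta$ and $a$. Let $A_i$ be the $p\times k$ matrix with columns $u_{il}$, drawn from $\mu_i$, and condition on $(U_i,w_i)$. For a unit vector $x\in\mathbb R^k$, put $S_l=\sum_{m\le l}x_mu_{im}$ and $\lambda_l=\{2V(1+\sum_{m\le l}x_m^2)\}^{-1}$. Then $\lambda_l(1+2V\lambda_lx_l^2)\le\lambda_{l-1}$, so the sub-Gaussian bound gives
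\[
E(e^{\lambda_l\|S_l\|^2}\mid S_{l-1})\le\exp(\lambda_{l-1}\|S_{l-1}\|^2+2Dx_l^2/V).
\]
By iteration, $E\exp\{\|A_ix\|^2/(4V)\}\le e^{2D/V}$. A $1/2$-net of the unit sphere with at most $5^k$ points now gives, for a large constant $B$,
\[
P_0(\|A_i\|_\op>B\sqrt D)\le5^k\exp\{2D/V-B^2D/(16V)\}\le e^{-D}.
\]

Fix $A_1,A_2$ with operator norms at most $B\sqrt D$. The set
\[
\mathcal W=\{W:\|WA_i\|_\op\le3B\sqrt{ND},\ i=1,2\}
\]
is convex. Its complement has Gaussian measure at most $2e^{-N/2}$, because $k\le N$ and an $N\times k$ standard Gaussian matrix has norm above $3\sqrt N$ with probability at most $e^{-N/2}$. The gradient of $F$ in $W$ is
\[
-(WA_1\Phi A_2^T+WA_2\Phi^TA_1^T)/(k^2\sqrt N\,D),
\]
where $\Phi$ is a $k\times k$ matrix with entries in $[0,1]$, and so has Frobenius norm at most $k$. Thus $F$ is $6B^2/k$-Lipschitz on $\mathcal W$.

Extend $F$ from $\mathcal W$ to a function with the same Lipschitz constant and values in $[-1,1]$. Every $T(u,v)$ is centered under $P_0$, so (\ref{eq:clt}) shows that the extension has mean $O(N^{-1/2})$. Gaussian concentration gives, for large $n$,
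\[
E_{P_0}\psi\le2e^{-D}+2e^{-N/2}+\exp\{-\eta^2k^2/(288B^4)\}\le e^{-cD}.
\]

By (\ref{eq:change}), $Q(F>\eta)\to0$ for every $\eta>0$. Hence $\limsup E_Q\tanh T(u_1,u_2)\le0$. This contradicts (\ref{eq:P}), since the laws of $(u_1,u_2,W)$ under $P$ and $Q$ are within $o(1)$. \qed

\subsection{Proof of Theorem \ref{T1}}

\noindent\textbf{Sufficiency:} Fix an integer $J>3$ with $(1-\epsilon/2)(1-3/J)\ge1-\epsilon$. Split the sample into $J$ blocks whose sizes $N_1,\dots,N_J$ differ by at most one. Let $\mathcal E_j$ be the product experiment whose $l$th factor is $\cG_{N_l}$ for $l\le j$ and $\cR_{N_l}$ for $l>j$. Then $\mathcal E_0=\cR_n$, and $\mathcal E_J$ is exactly equivalent to $\cG_n$ by sufficiency. By the triangle inequality it is enough to compare $\mathcal E_{j-1}$ and $\mathcal E_j$, which share all blocks except the $j$th.

We first estimate $\beta$ from the shared blocks. If they include regression blocks, use one of these to obtain the consistent estimator of Lemma \ref{L1}(b). Recenter the other shared regression blocks at it, apply Lemma \ref{L2}(c) with $\epsilon/2$, and add the estimator back. Pool the results with the shared sequence blocks. Uniformly in $\beta$, this gives a vector whose law is within $o(1)$ of that in $\cG_m$ for some $m\ge(1-\epsilon)n$. Apply a nearly minimax estimator to it and call the result $b$. Then $b$ is independent of block $j$. Uniformly over $\Theta$, the error $r=\|b-\beta\|$ is $o_P(n^{-1/6})$ under the first hypothesis and $o_P(n^{-1/4})$ under the second.

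Keep the shared blocks and recenter block $j$ at $b$. To pass from regression to the sequence model, return $b+N_j^{-1/2}U$. By Lemma \ref{L2}(a), the error is at most $E\min\{1,C(\sqrt nr^3+r)\}$, which tends to zero under either hypothesis. For the reverse direction, set $U=\sqrt{N_j}(z-b)$, draw standard Gaussian $y$ and $W$, reconstruct $X$, and return $(X,y+Xb)$. By Lemma \ref{L2}(b), the error is at most $E\min\{1,C(\sqrt nr^2+r)\}$, which tends to zero under the second hypothesis. This proves (a).

\medskip\noindent\textbf{Necessity:} Put $a=1/128$, $\sigma^2=\min\{\kappa(a),1/4\}$, and $C_*=400/\sigma^2$. For a set $\Gamma$ define
\[
\rho_n(\Gamma)=\sup\{\rho>0:H(\rho;\Gamma)\ge2n\rho^2/\sigma^2\}\in[0,\infty],
\]
with $\sup\emptyset=0$. By Lemma \ref{L1}(a),
\begin{equation}\label{eq:crit}
M_{C_*n}(\Gamma)\le C\{\rho_n(\Gamma)^2+n^{-1}\}.
\end{equation}

Suppose that $\rho_n(\Theta)$ is not $o(n^{-1/6})$. Along a subsequence, Lemma \ref{L3}(b) then applies at some $\rho\ge cn^{-1/6}$. By (\ref{eq:DV}), the resulting prior satisfies
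\[
E\|E(\beta-b\mid z)\|^2\le\sigma^2E\|\beta-b\|^2\le\kappa(a)(2\rho)^2.
\]
Lemma \ref{L4}, with radius $2\rho$, shows that $\delta(\cR_n,\cG_n)$ does not tend to zero. With (\ref{eq:crit}), this proves (b).

In (c), $\Theta$ contains a translate of $\Gamma$, so the preceding argument gives $\rho_n(\Gamma)=o(n^{-1/6})$. Suppose that $\rho_n(\Gamma)$ is not $o(n^{-1/4})$. Along a subsequence, Lemma \ref{L3}(b) applies to $\Gamma$ at some $\rho$ with $cn^{-1/4}\le\rho=o(n^{-1/6})$. Let $\theta_1,\theta_2$ be independent copies of $\sqrt n(\beta-b)$. Then $2b+n^{-1/2}(\theta_1+\theta_2)\in\Theta$. Lemma \ref{L5} with $D=4n\rho^2$ contradicts $\Delta(\cR_n,\cG_n)\to0$. So $\rho_n(\Gamma)=o(n^{-1/4})$, and (\ref{eq:crit}) proves (c). \qed

\subsection{Proof of Proposition \ref{P1}}

Since $H(\tau;\Theta)=\log p$, the risk bound follows from (\ref{eq:fano2}). Put $t=\sqrt n\tau=n^{3/10}$. The law of $y$ is the same for all parameters. By Lemma \ref{L2}(a), $\cR_n$ is therefore asymptotically equivalent to observing $p$ independent pairs $(U_l,W_l)\in\mathbb R\times\mathbb R^{n-1}$. Under $\beta=\tau e_j$, all pairs are standard Gaussian except the $j$th, which has law $N(t,1)\otimes N\{0,(1+\tau^2)^{-1}I_{n-1}\}$. Discarding the $W_l$ gives $\cG_n$.

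For the reverse direction we use a rejection kernel, in the style of Brennan, Bresler and Huleihel (2018). Let $\gamma=n^{-1/20}$. Independently for each $l$, propose $u=\sqrt nz_l-\gamma$ and $w\sim N\{0,(1+\tau^2)^{-1}I_{n-1}\}$. Accept if $\ell(w)\le\gamma u$, where $\ell$ is the log-density of $w$ with respect to the standard Gaussian law.

For $l\ne j$, the proposal has density $\exp\{\ell(w)-\gamma u-\gamma^2/2\}$ with respect to the standard Gaussian law. Its accepted part is thus dominated by that law. On rejection, draw from the normalized difference of the two measures. The output is then exactly standard Gaussian for every $l\ne j$. For $l=j$, (\ref{eq:ell}) gives $E\ell(w)_+=O(n^{1/5})$, whereas $\gamma u=n^{1/4}\{1+o_P(1)\}$. The proposal is accepted with probability tending to one, and its law is within $\gamma$ of the target. \qed

\subsection{Proof of Theorem \ref{T2}}

Rescaling gives $M_m(t\Theta)=t^2M_{t^2m}(\Theta)$ for all $t>0$. Under Condition \ref{C2}, it follows that $mM_m(\Theta)$ is nondecreasing in $m$. Since $M_m(\Theta)$ is nonincreasing, $M_{cn}(\Theta)\asymp M_n(\Theta)$ for each fixed $c>0$. By Appendix \ref{SecA}, $M_n(\Theta)\to0$ implies Condition \ref{C1}. Theorem \ref{T1}(a) and (b) now give part (a), and show that $M_n(\Theta)=o(n^{-1/2})$ implies $\Delta(\cR_n,\cG_n)\to0$.

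It remains to assume $\delta(\cG_n,\cR_n)\to0$ and bound the risk. The set $\Gamma=c_1^{-1}\Theta$ is star-shaped and satisfies $\Gamma+\Gamma\subset\Theta$. Suppose that $\rho_n(\Gamma)$ is not $o(n^{-1/4})$. Since $H(\cdot\,;\Gamma)$ is nonincreasing, Lemma \ref{L3}(b) applies at $\rho=cn^{-1/4}$ along a subsequence. Lemma \ref{L5} gives a contradiction, as in the proof of Theorem \ref{T1}(c). Hence, by (\ref{eq:crit}),
\[
M_n(\Theta)\asymp c_1^{-2}M_{C_*n/c_1^2}(\Theta)=M_{C_*n}(\Gamma)=o(n^{-1/2}).\qquad\qed
\]

\subsection{Proof of Theorem \ref{T3}}

\noindent\textbf{Sufficiency:} Condition \ref{C1} holds by Appendix \ref{SecA}. Let $m=(1-\epsilon)n$ and hard-threshold $\sqrt m\,z=\theta+\xi$ at $\lambda=(1+\epsilon)\sqrt{2\log(p/s)}$. In these units, the zero coordinates contribute at most $Cp\lambda e^{-\lambda^2/2}=o(s)$ to the risk. A nonzero coordinate has error at most $\lambda+|\xi_j|$. Hence $M_m(\Theta)\le Cs\log(p/s)/n$ for every $\tau$.

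If $\liminf\tau/\tau_*>1$, choose $\epsilon$ so small that $\sqrt m\,\tau\ge(1+\epsilon)\lambda$ for large $n$. A nonzero coordinate is then set to zero only if $|\xi_j|\ge\epsilon|\theta_j|/(1+\epsilon)$. Its error is therefore at most $C|\xi_j|$, and $M_m(\Theta)\le Cs/n$. In both cases $M_m(\Theta)\le Cd_n/n$, and Theorem \ref{T1}(a) applies.

\medskip\noindent\textbf{Necessity above $\tau_*$:} The space contains the convex set $[\tau,\infty)^s\times\{0\}^{p-s}$, whose minimax risk is of order $s/n$. Apply Theorem \ref{T2} to this subset.

\medskip\noindent\textbf{Necessity below $\tau_*$:} Let $q=\lfloor p/s\rfloor$ and $t=(1-\epsilon)\sqrt{2\log q}$, with $\epsilon\in(0,1)$ so small that $t\ge\sqrt n\tau$ for large $n$. Take $s$ disjoint blocks of $q$ coordinates. Independently in each block, let $\vartheta$ be uniform on the $2q$ vectors $\pm te_j$. The sum of any collection of these block vectors, divided by $\sqrt n$, belongs to $\mathcal B_{s,\tau}$. We need two properties of a single block.

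First, let $x=\|v\|$. The function $u\mapsto\cosh(t\sqrt u)-1$ is superadditive, and $tx\le(1-\epsilon)\log q+(1-\epsilon)x^2/2$. Therefore
\[
Ee^{\ip v\vartheta}\le1+\frac{\cosh(tx)-1}q\le1+\frac{t^2x^2}{2q}e^{tx}\le\exp\{(1-\epsilon+t^2q^{-\epsilon})x^2/2\}.
\]
For large $n$, every sum over distinct blocks is thus $(1-\epsilon/2)$-sub-Gaussian.

Second, let $Z=\vartheta+\xi$, with posterior $\nu_Z$, and let $\Lambda$ be the density of $Z$ with respect to the standard Gaussian law. Then
\[
\nu_Z(\vartheta)=\frac{\exp(t^2/2+\ip\xi\vartheta)}{2q\Lambda(Z)}\to0
\]
in probability, because $t^2/2=(1-\epsilon)^2\log q$, $\ip\xi\vartheta=O_P(t)$, and $E\Lambda(Z)^{-1}=1$. Distinct support points have nonpositive inner products, so
\[
E\|E(\vartheta\mid Z)\|^2=E\ip{E(\vartheta\mid Z)}\vartheta\le t^2E\nu_Z(\vartheta)=o(t^2).
\]

If $d_n\ge cn^{2/3}$ along a subsequence, use all $s$ blocks. By the second property, Lemma \ref{L4} applies with $a=1$ and $\rho^2=st^2/n$. So $\delta(\cR_n,\cG_n)$ does not tend to zero.

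If $d_n=o(n^{2/3})$ and $d_n\ge cn^{1/2}$ along a subsequence, let $\theta_1,\theta_2$ be the sums over two disjoint collections of $\lfloor s/2\rfloor\ge1$ blocks. Their supports are orthogonal. By the first property, Lemma \ref{L5} applies with $a=\epsilon/2$ and $D=\lfloor s/2\rfloor t^2\asymp d_n$. So $\delta(\cG_n,\cR_n)$ does not tend to zero. These two cases give both necessary conditions. \qed

\end{document}
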